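\documentclass{siamltex}
\usepackage{amsmath,amsfonts,amssymb,hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\argmin}{\operatorname*{argmin}}

\title{A Sharp Threshold on the Size of the Reduced Space for Minimizing $\ell_1$-Regularized Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduced-space methods minimize an $\ell_1$-regularized convex function while holding most variables at zero. We determine how many nonzero variables they need. Suppose that the smooth term has condition number $\kappa$ and that the solution has $s$ nonzeros. Let $t_*=(\kappa+1)^4/(16\kappa(\kappa-1)^2)\approx\kappa/16$ if $\kappa>3+2\sqrt2$, and let $t_*=1$ otherwise. For every fixed margin $\sigma>0$, we prove that: $(i)$ a method whose iterates have at most $(1-\sigma)t_*s$ nonzeros needs $e^{\Omega(\sigma^2s)}$ iterations, even with randomization, exact subspace minimization, and derivatives of all orders; $(ii)$ with $(1+\sigma)t_*s$ nonzeros, a deterministic gradient method attains the optimal complexity $O(\sqrt\kappa\log(1/\epsilon))$; $(iii)$ when sparsity is imposed as a constraint, the corresponding threshold is exactly $\kappa$, which proves a sharp black-box form of a conjecture of Axiotis and Sviridenko; and $(iv)$ the same two thresholds separate polynomial from exponential complexity for low-rank matrices.
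\end{abstract}

\begin{keywords}
convex optimization, sparse optimization, reduced-space methods, working-set methods, oracle complexity, acceleration, low-rank optimization
\end{keywords}

\begin{AMS}
90C06, 90C25, 90C60, 65K05, 68Q17
\end{AMS}

%=====================================================================
\section{Introduction}

This paper determines how sparse the iterates of an efficient method can be when the method is applied to
\begin{equation}\label{prob}
\operatorname*{minimize}_{x\in\R^n}\ \ F(x):=f(x)+\lambda\|x\|_1 .
\end{equation}
Here $\lambda\ge0$, and $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu<L$. We write $\kappa:=L/\mu$. The unique solution $x_*$ is characterized by
\begin{equation}\label{opt}
|[\nabla f(x_*)]_i|\le\lambda\quad\text{and}\quad[\nabla f(x_*)]_i[x_*]_i=-\lambda|[x_*]_i|\quad\text{for all }i,
\end{equation}
and we suppose that it has at most $s$ nonzero components.

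A reduced-space method predicts the support of $x_*$, works on the predicted variables, and uses the full gradient to revise the prediction. Such a method is attractive as long as the predicted support stays small. We say that a method has \emph{size $m$} if every point at which it evaluates $f$ or a derivative of $f$ has at most $m$ nonzeros. We always take $m\ge s$, since otherwise the solution itself is excluded. One might hope that a fixed multiple of $s$ is enough. We show that it is not, and that the critical value of $m/s$ is exactly
\begin{equation}\label{tstar}
t_*:=\begin{cases}1&\text{if }\kappa\le3+2\sqrt2,\\[2pt] \dfrac{(\kappa+1)^4}{16\,\kappa\,(\kappa-1)^2}&\text{if }\kappa>3+2\sqrt2.\end{cases}
\end{equation}
Below this ratio, the complexity of \eqref{prob} is exponential in $s$. Above it, the restriction to sparse points costs only a constant factor in the number of gradient evaluations.

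\subsection{Literature review and our key contributions}

Our question comes from the method FaRSA of Chen, Curtis, and Robinson \cite{CCR}, which alternates between minimizing over the nonzero variables and freeing zero variables that violate \eqref{opt}. They note that working in a reduced space pays off when the zero structure of the solution is found quickly, and they leave control of the subproblem size to future work. Orthant-based methods \cite{OBA} and working-set methods \cite{Blitz} rest on the same premise. Identification results such as \cite{NSH} show that, under nondegeneracy, the support is eventually correct. They do not limit its size before that time.

Bounds on the support of every iterate are known for greedy and thresholding methods. Forward selection needs $O(\kappa s\log(1/\epsilon))$ nonzeros \cite{SSZ}, and iterative hard thresholding needs $O(\kappa^2s)$ \cite{JTK}. Liu and Barber \cite{LB} showed that $m>(2\kappa-1)s$ suffices with a better thresholding operator, and that no operator improves on this within their scheme. Axiotis and Sviridenko \cite{AS21,AS22} obtained $O(\kappa s)$ by adaptive regularization. These results compete with an arbitrary $s$-sparse point and need only restricted versions of $\mu$ and $L$, but their iteration bounds are at least linear in $\kappa$. For least squares, an accelerated homotopy method has sparse iterates under a restricted eigenvalue condition \cite{LX}. Garber \cite{G25,G26} studies the related setting of sparse updates, and shows that methods built on sparse proximal oracles cannot be accelerated in general.

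The known limits on sparsity either concern particular algorithms or are conditional. Axiotis and Sviridenko \cite{AS21} conjectured that no efficient algorithm can match the best $s$-sparse objective value with an output whose sparsity is sublinear in $\kappa$. For least squares with a restricted condition number, Lin, Mirrokni, and Woodruff \cite{LMW} recently excluded sparsity $O(\kappa^{1-c}s)$ for every fixed $c>0$, assuming a form of the Small-Set Expansion Hypothesis. That problem is nonconvex. We know of no earlier result showing that, for the convex problem \eqref{prob}, every efficient method must visit points much denser than the solution.

Our contributions are as follows, where $\sigma\in(0,1]$ is a margin.
\begin{romannum}
\item If $m\le(1-\sigma)t_*s$, then every method of size $m$ needs $e^{\Omega(\sigma^2s)}$ queries to reach constant relative accuracy (Theorem~\ref{thm:lower}). The exponent does not depend on $\kappa$. The method may be randomized, solve its subproblems exactly, and use derivatives of all orders.
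\item If $m>t_*s$, then a simple first-order method of size $m$ converges linearly (Theorem~\ref{thm:basic}). If $m\ge(1+\sigma)t_*s$, then $O(\sigma^{-11/2}\sqrt\kappa\log(1/\epsilon))$ gradient evaluations suffice (Theorem~\ref{thm:fast}). Among first-order bounds that do not depend on $n$ or $s$, this is optimal in $\kappa$ and $\epsilon$, even for methods with dense iterates \cite{NY}.
\item Matching the best $s$-sparse value of $f$ with an $m$-sparse point takes polynomially many gradient evaluations if $m\ge\kappa s$, and exponentially many queries if $m\le(1-\sigma)\kappa s$ (Theorem~\ref{thm:constrained}). In the black-box model, this proves the conjecture in \cite{AS21} unconditionally and with the exact constant.
\item Both thresholds carry over from sparsity to rank (Theorem~\ref{thm:rank}). In particular, the rank bound $O(s(\kappa+\log(1/\epsilon)))$ in \cite[Theorem~1.2]{AS22} becomes $\lceil\kappa s\rceil$. Removing the logarithm was left open there.
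\end{romannum}

Several of our tools come from elsewhere. The function $V$ in Section~\ref{sec:alg} is built from the $k$-support norm \cite{AFS,MPS}, which also underlies the relaxations in \cite{PWE}. Lemma~\ref{lem:tail} is in the spirit of the sharp restricted isometry bounds of Cai and Zhang \cite{CZ}. Updating a dense vector with gradients taken at its truncation is used in network pruning \cite{DPF}, and randomized sparsification appears in \cite{SSZ}. Our inner iteration is a restricted form of the variant of FISTA \cite{BT} studied in \cite{CD}. The lower bounds combine smooth convex interpolation \cite{THG} with a hidden-set argument of the kind used for submodular functions \cite{SF}.

\subsection{Notation}

The Euclidean norm is $\|\cdot\|$, and $[v]_i$ is the $i$th component of $v$. For an index set $\I$ with complement $\I^c$, the vector $[v]_\I\in\R^n$ agrees with $v$ on $\I$ and is zero elsewhere. The vector of ones is $\one$, and $\one_\I:=[\one]_\I$. A vector is \emph{$m$-sparse} if it has at most $m$ nonzeros. The truncation $T_m(v)$ keeps $m$ components of $v$ of largest magnitude and sets the others to zero. It is a nearest $m$-sparse vector to $v$, so
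\begin{equation}\label{trunc}
\|T_m(v)-x\|\le2\|v-x\|\quad\text{for every $m$-sparse }x.
\end{equation}
The ISTA map with step size $\alpha$ is denoted by $P_\alpha$. Thus, with $y=x-\alpha\nabla f(x)$, we have $[P_\alpha(x)]_i=\operatorname{sgn}([y]_i)\max\{|[y]_i|-\alpha\lambda,0\}$. Constants hidden by $O(\cdot)$ in our theorems are absolute.

%=====================================================================
\section{Algorithms}\label{sec:alg}

Our algorithms evaluate the gradient at sparse points, but they also keep a record of the variables that they hold at zero. To describe the first algorithm, we define
\begin{equation}\label{V}
V(w):=\min\Big\{\sum_{i:[w]_i\ne0}[w]_i^2\Big(\frac1{\pi_i}-1\Big)\ :\ \pi\in[0,1]^n,\ \sum_{i=1}^n\pi_i\le s\Big\}.
\end{equation}
The sum is the variance of an unbiased estimate of $w$ that retains component $i$ with probability $\pi_i$. The function $V$ is nonnegative and vanishes on $s$-sparse vectors. Moreover, $V+\|\cdot\|^2$ is convex: it is the square of the $k$-support norm with $k=s$, whose proximal map can be computed in $O(n\log n)$ operations \cite{MPS}.

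We also use the quantities
\[
\delta:=\frac{\kappa-1}{\kappa+1},\qquad\theta_*:=\frac{1-\delta^2}{\delta^2}=\frac{4\kappa}{(\kappa-1)^2},\qquad\theta(t):=\big(\sqrt t-\sqrt{t-1}\big)^2\ \ \text{for }t\ge1 .
\]
The function $\theta(\cdot)$ decreases from $1$ to $0$, and its inverse is $\theta\mapsto(1+\theta)^2/(4\theta)$. We have $\theta_*<1$ exactly when $\kappa>3+2\sqrt2$, and in that case $t_*=(1+\theta_*)^2/(4\theta_*)$. Hence $\theta(t_*)=\min\{1,\theta_*\}$. Since $t\,\theta(t)=(1+\sqrt{1-1/t})^{-2}$ is decreasing, it follows that
\begin{equation}\label{margin}
\theta(t)\le\theta_*/(1+\sigma)\quad\text{whenever }t\ge(1+\sigma)t_* .
\end{equation}

The next lemma bounds the error of truncation by $V$. It is the source of the constant $t_*$.

\begin{lemma}\label{lem:tail}
If $m\ge s$, then $\|w-T_m(w)\|^2\le\theta(m/s)\,V(w)$ for all $w\in\R^n$.
\end{lemma}
\begin{proof}
Let $t:=m/s$ and $\theta:=\theta(t)$, so that $2\sqrt{t\theta}=1+\theta$. The claim is trivial if $w$ is $m$-sparse. Otherwise, scale $w$ so that its $m$th largest magnitude is $1$. Let $\pi$ attain the minimum in \eqref{V}. Each of the $m$ retained components has $|[w]_i|\ge1$, so
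\[
\theta[w]_i^2(1/\pi_i-1)+t\pi_i\ge\theta/\pi_i+t\pi_i-\theta\ge2\sqrt{t\theta}-\theta=1 .
\]
Each discarded nonzero component has $|[w]_i|\le1$, so
\[
\theta[w]_i^2(1/\pi_i-1)+t\pi_i\ge(1+\theta)|[w]_i|-\theta[w]_i^2\ge[w]_i^2 .
\]
Summing gives $\theta V(w)+ts\ge m+\|w-T_m(w)\|^2$, and $ts=m$.
\end{proof}

Algorithm~\ref{alg:basic} computes an ISTA step at the truncation of an auxiliary vector $w_k$ and uses it to move $w_k$. A proximal step on $V$ then keeps the next truncation error under control. Since $\nu<1$, the problem in line~\ref{line:prox} is strongly convex, and it reduces to the proximal map of $V+\|\cdot\|^2$.

\begin{algorithm}[ht]
\caption{A method of size $m$ for problem \eqref{prob}.}\label{alg:basic}
\begin{algorithmic}[1]
\State \textbf{Input:} $m\ge s$ with $\theta(m/s)<\theta_*$
\State \textbf{Constants:} $\eta:=\frac13(1-\theta(m/s)/\theta_*)$ and $\nu:=\eta(1-\eta)(1-\delta^2)$
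\State Set $w_0\gets0$.
\For{$k=0,1,2,\dots$}
\State Set $x_k\gets T_m(w_k)$ and evaluate $\nabla f(x_k)$.
\State Set $y_k\gets w_k+\eta\big(P_{2/(L+\mu)}(x_k)-w_k+\delta^2(w_k-x_k)\big)$.
\State Set $w_{k+1}\gets\argmin_w\ \|w-y_k\|^2+\nu V(w)$.\label{line:prox}
\EndFor
\end{algorithmic}
\end{algorithm}

The accelerated method is needed only when $\kappa$ is large. To state it, we divide $F$ by $\mu$, so that $\mu=1$ and $L=\kappa$. Given $\sigma\in(0,1]$, we set
\begin{equation}\label{constants}
\begin{gathered}
\zeta:=\frac\sigma{50},\qquad\alpha:=\frac\zeta\kappa,\qquad\Gamma:=\frac{50}{\zeta^3},\qquad J:=\Big\lceil\frac{96\,\Gamma}\zeta\Big\rceil,\qquad N:=\Big\lceil\frac{16\sqrt\kappa}{\zeta^{3/2}}\Big\rceil,\\
a_k:=1+\zeta k,\qquad A:=\sum_{k=0}^{N-1}a_k,\qquad\bar m:=\Big\lceil\frac{\kappa s}{16(1-5\zeta)^2}\Big\rceil,
\end{gathered}
\end{equation}
and we define the penalty $\Omega(d):=(1-5\zeta)\|d\|_1^2/s$. Algorithm~\ref{alg:halve} receives an $s$-sparse point within distance $R$ of $x_*$ and returns one within distance $R/2$. It calls Algorithm~\ref{alg:sub} as a subroutine.

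\begin{algorithm}[ht]
\caption{A procedure for halving a bound on the distance to $x_*$.}\label{alg:halve}
\begin{algorithmic}[1]
\Procedure{halve}{$c,R$}
\State Set $\tau\gets\Gamma R/\sqrt s$, $\I\gets\supp(c)$, and $d_0\gets0$.
\For{$j=0,\dots,J-1$}
\State Set $\I\gets\I\cup\{i:|[d_j]_i|>\alpha\tau\}$ and $v_j\gets T_{\bar m}(d_j)$.\label{line:promote}
\State Set $(\bar y_j,\bar g_j,\I)\gets\textsc{subspace}(c+v_j,\I,\tau)$ and then $\Z_j\gets\I^c$.\label{line:call}
\State Let $d_{j+1}$ be the minimizer, over all $d$ with $\supp(d)\subseteq\Z_j$, of\label{line:d}
\[
\bar g_j^Td+\lambda\|d\|_1+\Omega(d)+\tfrac1{2\alpha}\|d-d_j\|^2 .
\]
\EndFor
\State \textbf{return} $T_s\big(\frac1J\sum_{j=0}^{J-1}\bar y_j\big)$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Accelerated minimization over a growing set of free variables.}\label{alg:sub}
\begin{algorithmic}[1]
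\Procedure{subspace}{$x_0,\I_0,\tau$}
\State Set $z_0\gets x_0$.
\For{$k=0,\dots,N-1$}
\State Set $y_k\gets x_k+(z_k-x_k)/a_k$ and evaluate $\nabla f(y_k)$.
\State Set $\tau_k\gets\tau A/(Na_k)$ and $\I_{k+1}\gets\I_k\cup\{i:|[\nabla f(y_k)]_i|>\lambda+\tau_k\}$.\label{line:free}
\State Set $r_k\gets[y_k-P_\alpha(y_k)]_{\I_{k+1}}/\alpha$.
\State Set $x_{k+1}\gets y_k-\alpha r_k$ and $z_{k+1}\gets z_k-a_k\alpha r_k$.
\EndFor
\State \textbf{return} $\bar y:=\frac1A\sum_{k<N}a_ky_k$, \ $\bar g:=\frac1A\sum_{k<N}a_k\nabla f(y_k)$, \ and $\I_N$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The two procedures treat two kinds of variables differently.
\begin{romannum}
\item The \emph{free} variables, those in $\I$, take reduced ISTA steps with momentum. A variable is freed in line~\ref{line:free} of Algorithm~\ref{alg:sub} only if it violates \eqref{opt} by a large amount. As in the analysis of the $\beta$-steps of FaRSA, this yields progress proportional to the squared violation. Consequently, few variables are ever freed.
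\item Smaller violations accumulate in $d_j$. Its $\bar m$ largest components form a vector $v_j$, which shifts the starting point of the next subspace minimization. The variables that are not free stay fixed during that minimization, so momentum never amplifies the truncation error $d_j-v_j$. The vector $v_j$ accounts for almost all of the size bound.
\end{romannum}

%=====================================================================
\section{Convergence Analysis}\label{sec:conv}

Throughout this section we make the following assumption.

\begin{assumption}\label{ass}
The function $f$ is $\mu$-strongly convex on $\R^n$, its gradient is $L$-Lipschitz, and the solution $x_*$ of \eqref{prob} is $s$-sparse. The numbers $\mu$, $L$, $\lambda$, and $s$ are known.
\end{assumption}

With $p(x):=\nabla f(x)-\nabla f(x_*)$, we then have \cite[Theorem~2.1.12]{Nes}
\begin{equation}\label{coco}
p(x)^T(x-x_*)\ge\frac{\mu L}{L+\mu}\|x-x_*\|^2+\frac1{L+\mu}\|p(x)\|^2 .
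\end{equation}
Soft thresholding is nonexpansive and $P_\alpha(x_*)=x_*$, so \eqref{coco} implies that
\begin{equation}\label{contract}
\|P_{2/(L+\mu)}(x)-x_*\|\le\delta\|x-x_*\|\quad\text{for all }x\in\R^n.
\end{equation}

Our first result shows that Algorithm~\ref{alg:basic} works all the way down to the threshold.

\begin{theorem}\label{thm:basic}
Suppose that $m>t_*s$, or that $m=s$ and $\kappa<3+2\sqrt2$. Then $\eta>0$, and the iterates of Algorithm~\ref{alg:basic} satisfy
\[
\|x_k-x_*\|^2\le4(1-\eta^2/\kappa)^k\|x_*\|^2 .
\]
If $m\ge(1+\sigma)t_*s$ with $\sigma\in(0,1]$, then $\eta\ge\sigma/6$.
\end{theorem}
\begin{proof}
The statements about $\eta$ follow from \eqref{margin}, together with $\theta(1)=1<\theta_*$ when $\kappa<3+2\sqrt2$. Fix $k$, and let $d:=w_k-x_*$, $e:=w_k-x_k$, and $u:=P_{2/(L+\mu)}(x_k)-w_k$. By \eqref{contract} we have $\|u+d\|^2\le\delta^2\|d-e\|^2$, that is,
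\[
2(u+\delta^2e)^Td\le-(1-\delta^2)\|d\|^2+\delta^2\|e\|^2-\|u\|^2 .
\]
Convexity of $\|\cdot\|^2$ and $\delta<1$ give $\eta\|u+\delta^2e\|^2\le\|u\|^2+\frac{\eta}{1-\eta}\delta^2\|e\|^2$. Since $y_k-x_*=d+\eta(u+\delta^2e)$, these two inequalities yield
\begin{equation}\label{yk}
\|y_k-x_*\|^2\le\big(1-\eta(1-\delta^2)\big)\|d\|^2+\frac{\eta\delta^2}{1-\eta}\|e\|^2 .
\end{equation}
We bound the two terms separately. Because $1-\delta^2\ge1/\kappa$,
\[
1-\eta(1-\delta^2)=1-\nu-\eta^2(1-\delta^2)\le(1-\eta^2/\kappa)(1-\nu).
\]
By Lemma~\ref{lem:tail}, the identity $\delta^2\theta(m/s)=(1-3\eta)(1-\delta^2)$, and $1-3\eta\le(1-\eta)^3$,
\[
\frac{\eta\delta^2}{1-\eta}\|e\|^2\le\frac{1-3\eta}{(1-\eta)^2}\,\nu V(w_k)\le(1-\eta)\nu V(w_k)\le(1-\eta^2/\kappa)\nu V(w_k).
\]
Thus $\|y_k-x_*\|^2\le(1-\eta^2/\kappa)\Phi_k$, where $\Phi_k:=(1-\nu)\|w_k-x_*\|^2+\nu V(w_k)$.

The objective in line~\ref{line:prox} is strongly convex with modulus $2(1-\nu)$. Comparing its values at $w_{k+1}$ and at $x_*$, where $V(x_*)=0$, gives $\Phi_{k+1}\le\|y_k-x_*\|^2$. Hence $\Phi_k\le(1-\eta^2/\kappa)^k\Phi_0$. The result follows from $\Phi_0=(1-\nu)\|x_*\|^2$ and \eqref{trunc}.
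\end{proof}

We turn to Algorithms~\ref{alg:halve} and~\ref{alg:sub}. For the next two lemmas we suppose that
\begin{equation}\label{large}
\mu=1\quad\text{and}\quad L=\kappa\ge10^4\zeta^{-4},
\end{equation}
which implies that $\kappa\ge128\,\Gamma$ and $\sqrt\kappa\ge2\zeta\Gamma$. We split the optimality gap as $G:=F-F(x_*)=\tilde f+h$, where
\[
\tilde f(x):=f(x)-f(x_*)-\nabla f(x_*)^T(x-x_*),\qquad h(x):=\sum_{i=1}^nh_i([x]_i),
\]
and $h_i(t):=\lambda|t|+[\nabla f(x_*)]_i\,t$. Then $\nabla\tilde f=p$. By \eqref{opt}, each $h_i$ is convex and nonnegative, and it vanishes at $0$ and at $[x_*]_i$.

The first lemma shows that Algorithm~\ref{alg:sub} produces an inequality almost as strong as \eqref{coco}, in which only small violations appear.

\begin{lemma}\label{lem:inner}
In Algorithm~\ref{alg:sub}, let $\bar p:=\frac1A\sum_{k<N}a_k[p(y_k)]_{\I_{k+1}^c}$ and $\omega:=\alpha\zeta\tau^2/8$. Then
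\begin{multline}\label{inner}
(1-4\zeta)\Big(\|\bar y-x_*\|^2+\frac{\|\bar p\|^2}\kappa\Big)+\omega\,|\I_N\setminus\I_0|\\
\le\bar p^T(x_0-x_*)+h([x_0]_{\I_0^c})+\frac\zeta{256}\|x_0-x_*\|^2 .
\end{multline}
Moreover, $[\bar p]_{\I_0}=0$, and $-[\bar p]_i[x_*]_i\le\tau|[x_*]_i|$ for all $i$. For $i\notin\I_N$, we have $[\bar y]_i=[x_0]_i$, $[\bar p]_i=[\bar g-\nabla f(x_*)]_i$, and $|[\bar g]_i|\le\lambda+\tau$.
\end{lemma}
\begin{proof}
Write $p_k:=p(y_k)$. By induction, $x_k$, $y_k$, and $z_k$ agree with $x_0$ outside $\I_k$. If $i\notin\I_{k+1}$, then $|[\nabla f(y_k)]_i|\le\lambda+\tau_k$, so \eqref{opt} gives $-[p_k]_i[x_*]_i\le\tau_k|[x_*]_i|$. Since $\frac1A\sum_ka_k\tau_k=\tau$, all claims other than \eqref{inner} follow.

For $i\in\I_{k+1}$, the definition of $P_\alpha$ gives
\begin{equation}\label{subgrad}
[r_k-p_k]_i\in\partial h_i([x_{k+1}]_i).
\end{equation}
Smoothness and convexity of $\tilde f$, with $\alpha L=\zeta\le\frac12$, give $\tilde f(x_{k+1})\le\tilde f(x)+p_k^T(x_{k+1}-x)+\frac\alpha4\|r_k\|^2$ for every $x$. Adding the subgradient inequalities from \eqref{subgrad}, we obtain
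\begin{equation}\label{step}
G(x_{k+1})\le G(x)+r_k^T(y_k-x)-\tfrac{3\alpha}4\|r_k\|^2+E_k(x),
\end{equation}
where
\[
E_k(x):=\sum_{i\notin\I_{k+1}}\big([p_k]_i[x_0-x]_i+h_i([x_0]_i)-h_i([x]_i)\big).
\]
Note that $E_k(x_k)=0$. Let $Q_k$ be the right-hand side of \eqref{step} at $x=x_*$, so that $Q_k\ge G(x_{k+1})\ge0$. Since $[x_*]_i$ minimizes $h_i$, \eqref{subgrad} also gives
\begin{align*}
Q_k&=r_k^T(x_{k+1}-x_*)+\tfrac\alpha4\|r_k\|^2+E_k(x_*)\ge p_k^T(x_{k+1}-x_*)+\tfrac\alpha4\|r_k\|^2\\
&=p_k^T(y_k-x_*)-\alpha p_k^Tr_k+\tfrac\alpha4\|r_k\|^2\ge p_k^T(y_k-x_*)-\alpha\|p_k\|^2 .
\end{align*}
With \eqref{coco} and $\kappa/(\kappa+1)\ge1-\zeta$, this shows that
\begin{equation}\label{Q}
Q_k\ge(1-2\zeta)\big(\|y_k-x_*\|^2+\|p_k\|^2/\kappa\big).
\end{equation}

We next bound the $Q_k$ from above. Let $B_k:=a_k(a_k-1)$. The update of $z_k$ gives
\[
a_kr_k^T(z_k-x_*)=\tfrac1{2\alpha}\big(\|z_k-x_*\|^2-\|z_{k+1}-x_*\|^2\big)+\tfrac\alpha2a_k^2\|r_k\|^2 .
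\]
The identity $y_k-z_k=(a_k-1)(x_k-y_k)$ and \eqref{step} at $x=x_k$ give
\[
a_kr_k^T(y_k-z_k)\le B_k\big(G(x_k)-G(x_{k+1})-\tfrac{3\alpha}4\|r_k\|^2\big).
\]
Adding these two relations yields
\begin{multline*}
a_k\big(Q_k-E_k(x_*)\big)+\tfrac\alpha4a_k^2\|r_k\|^2\\
\le\tfrac1{2\alpha}\big(\|z_k-x_*\|^2-\|z_{k+1}-x_*\|^2\big)+B_k\big(G(x_k)-G(x_{k+1})\big).
\end{multline*}
We have $B_0=0$ and $B_{k+1}-B_k\le2\zeta a_k$. Summation by parts therefore bounds the sum of the last terms by $2\zeta\sum_ka_kG(x_{k+1})\le2\zeta\sum_ka_kQ_k$. Hence
\begin{equation}\label{summed}
\frac{1-2\zeta}A\sum_{k<N}a_kQ_k+\frac\alpha{4A}\sum_{k<N}a_k^2\|r_k\|^2\le\frac1A\sum_{k<N}a_kE_k(x_*)+\frac{\|x_0-x_*\|^2}{2\alpha A}.
\end{equation}

We compare \eqref{summed} with \eqref{inner} term by term, using $A\ge\zeta N^2/2$. The first term is handled by \eqref{Q} and Jensen's inequality. If $i\in\I_{k+1}\setminus\I_k$, then $|[r_k]_i|\ge|[\nabla f(y_k)]_i|-\lambda>\tau_k$, so this index contributes at least $\alpha\tau^2A/(4N^2)\ge\omega$ to the second term. The third term is at most $\bar p^T(x_0-x_*)+h([x_0]_{\I_0^c})$. Finally, $1/(2\alpha A)\le\kappa/(\zeta N)^2\le\zeta/256$.
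\end{proof}

The second lemma shows that a single estimate controls both the error and the number of free variables in Algorithm~\ref{alg:halve}.

\begin{lemma}\label{lem:outer}
If $c$ is $s$-sparse and $\|c-x_*\|\le R$, then Algorithm~\ref{alg:halve} returns a point within distance $R/2$ of $x_*$. Every point at which it evaluates $\nabla f$ has at most $(1+\sigma)\kappa s/16$ nonzeros.
\end{lemma}
\begin{proof}
Let $\Z_{-1}:=\supp(c)^c$, so that $\Z_{-1}\supseteq\Z_0\supseteq\cdots$ and $\supp(d_j)\subseteq\Z_{j-1}$. Define $u_j:=[x_*]_{\Z_j}$ and $\Delta_j:=d_{j+1}-d_j$. Since $c$ vanishes on $\Z_{-1}$, we have $\|u_j\|_1\le\|u_{-1}\|_1\le\sqrt sR$.

For $i\in\Z_j$, the number $[d_{j+1}]_i$ is obtained by soft thresholding $[d_j-\alpha\bar g_j]_i$ at a level of at least $\alpha\lambda$. For such $i$ we have $|[d_j]_i|\le\alpha\tau$ and $|[\bar g_j]_i|\le\lambda+\tau$. Hence
\begin{equation}\label{dinf}
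\|d_j\|_\infty\le2\alpha\tau\quad\text{for all }j.
\end{equation}
Because $\bar m\le\kappa s$, it follows that $\|v_j\|\le2\zeta\Gamma R/\sqrt\kappa\le R$, so $\|c+v_j-x_*\|\le2R$.

Let $\bar p_j$ be the vector of Lemma~\ref{lem:inner} for the $j$th call in line~\ref{line:call}, and let $n_j$ be the number of indices freed during that call. The vector $\bar p_j$ is supported in $\Z_{j-1}$, where $c$ vanishes. Thus \eqref{inner} gives
\begin{equation}\label{stage}
(1-4\zeta)\Big(\|\bar y_j-x_*\|^2+\frac{\|\bar p_j\|^2}\kappa\Big)+\omega n_j\le\bar p_j^T(v_j-u_{j-1})+h(d_j)+\frac{\zeta R^2}{64}.
\end{equation}
We write $v_j-u_{j-1}=(v_j-d_j)-\Delta_j+(d_{j+1}-u_j)+(u_j-u_{j-1})$ and bound the four resulting inner products.

Let $b$ be the $\bar m$th largest magnitude in $d_j$, with $b=0$ if $\bar m>n$. Then $\|v_j-d_j\|^2\le b(\|d_j\|_1-\bar mb)\le\|d_j\|_1^2/(4\bar m)$. Young's inequality and the choice of $\bar m$ give
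\begin{equation}\label{t1}
\bar p_j^T(v_j-d_j)\le\frac{1-5\zeta}\kappa\|\bar p_j\|^2+\frac{\kappa\|d_j\|_1^2}{16(1-5\zeta)\bar m}\le\frac{1-5\zeta}\kappa\|\bar p_j\|^2+\Omega(d_j).
\end{equation}
Young's inequality and Lemma~\ref{lem:inner}, respectively, give
\begin{equation}\label{t2}
-\bar p_j^T\Delta_j\le\frac\zeta\kappa\|\bar p_j\|^2+\frac{\|\Delta_j\|^2}{4\alpha}\quad\text{and}\quad\bar p_j^T(u_j-u_{j-1})\le\tau\|u_j-u_{j-1}\|_1 .
\end{equation}
For $d$ supported in $\Z_j$, we have $\bar g_j^Td+\lambda\|d\|_1=\bar p_j^Td+h(d)$. We compare $d_{j+1}$ with $u_j$ in the strongly convex problem of line~\ref{line:d}. Since $h(u_j)=0$, this gives
\begin{multline}\label{t3}
\bar p_j^T(d_{j+1}-u_j)\le\Omega(u_j)-\Omega(d_{j+1})-h(d_{j+1})\\
+\frac{\|d_j\|^2-\|d_{j+1}\|^2-\|\Delta_j\|^2}{2\alpha}+\frac{\Delta_j^Tu_j}\alpha .
\end{multline}
On $\Z_j$, the vector $\bar y_j$ equals $v_j$, whose components there have magnitude at most $\alpha\tau$. Hence $\|\bar y_j-x_*\|^2\ge\|u_j\|^2-2\alpha\tau\sqrt sR$. Also, $2\alpha\tau\sqrt sR=2\zeta\Gamma R^2/\kappa\le\zeta R^2/64$. Since $u_j$ is $s$-sparse,
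\begin{equation}\label{t4}
\Omega(u_j)\le(1-5\zeta)\|u_j\|^2\le(1-5\zeta)\|\bar y_j-x_*\|^2+\zeta R^2/64 .
\end{equation}

When \eqref{t1}--\eqref{t4} are inserted into \eqref{stage}, the terms in $\|\bar p_j\|^2$ cancel. With $\Psi_j:=h(d_j)+\Omega(d_j)+\|d_j\|^2/(2\alpha)\ge0$, we obtain
\[
\zeta\|\bar y_j-x_*\|^2+\omega n_j+\frac{\|\Delta_j\|^2}{4\alpha}\le\Psi_j-\Psi_{j+1}+\frac{\Delta_j^Tu_j}\alpha+\tau\|u_j-u_{j-1}\|_1+\frac{\zeta R^2}{32}.
\]
We sum this over $j$, noting that $\Psi_0=0$. For each $i$, the iterations $j\ge0$ with $i\in\Z_j$ form an initial segment, over which $[\Delta_j]_i$ telescopes. Thus \eqref{dinf} gives $\sum_j\Delta_j^Tu_j\le2\alpha\tau\sqrt sR$. Since the sets $\Z_j$ are nested, $\sum_j\|u_j-u_{j-1}\|_1\le\sqrt sR$. An index freed in line~\ref{line:promote} has $|[d_j]_i|>\alpha\tau$ and $[d_{j+1}]_i=0$, so it contributes at least $\alpha\tau^2/4\ge\omega$ to $\|\Delta_j\|^2/(4\alpha)$. Let $\hat n$ be the total number of indices added to $\I$ by either procedure. Using $\tau\sqrt sR=\Gamma R^2$ and $J\zeta\ge96\Gamma$, we conclude that
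\begin{equation}\label{master}
\zeta\sum_{j<J}\|\bar y_j-x_*\|^2+\omega\hat n\le3\Gamma R^2+\frac{J\zeta R^2}{32}\le\frac{J\zeta R^2}{16}.
\end{equation}

By \eqref{master}, the average of the $\bar y_j$ is within $R/4$ of $x_*$. The first claim now follows from \eqref{trunc}. Since $\omega=\zeta^2\Gamma^2R^2/(8\kappa s)$ and $J\zeta\le100\Gamma$, \eqref{master} also gives $\hat n\le50\kappa s/(\zeta^2\Gamma)=\zeta\kappa s$. Every evaluation point is supported in $\I\cup\supp(v_j)$ for some $j$. Using $s+1\le\zeta\kappa s$, and $(1-5\zeta)^{-2}\le1+12\zeta$ for $\zeta\le1/50$, we bound its number of nonzeros by
\[
s+\hat n+\bar m\le2\zeta\kappa s+(1+12\zeta)\frac{\kappa s}{16}=(1+44\zeta)\frac{\kappa s}{16}\le(1+\sigma)\frac{\kappa s}{16},
\]
which is the second claim.
\end{proof}

We can now prove the first half of our main result.

\begin{theorem}\label{thm:fast}
Let $m\ge(1+\sigma)t_*s$ with $\sigma\in(0,1]$, let $R\ge\|x_*\|$, and let $\epsilon\in(0,R)$. A deterministic method of size $m$ finds an $m$-sparse $x$ with $\|x-x_*\|\le\epsilon$ using
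\[
O\big(\sigma^{-11/2}\sqrt\kappa\,\log(2R/\epsilon)\big)
\]
gradient evaluations and $O(n\log n)$ other operations per evaluation.
\end{theorem}
\begin{proof}
If $\kappa<10^4\zeta^{-4}$, we use Algorithm~\ref{alg:basic}. By Theorem~\ref{thm:basic}, it needs $O(\sigma^{-2}\kappa\log(2R/\epsilon))$ evaluations, and $\kappa=O(\sigma^{-2}\sqrt\kappa)$ in this case.

Otherwise, we rescale $F$ so that \eqref{large} holds. Starting from $c=0$, we call Algorithm~\ref{alg:halve} a total of $\lceil\log_2(R/\epsilon)\rceil$ times, halving the radius after each call. Since $t_*\ge\kappa/16$, Lemma~\ref{lem:outer} shows that this method has size $m$ and attains the required accuracy. Each call makes $JN=O(\sigma^{-11/2}\sqrt\kappa)$ evaluations. The soft thresholding level in line~\ref{line:d} is found by one sort.
\end{proof}

By strong convexity and \eqref{opt}, one may always take $R=\|\nabla f(0)\|/\mu$.

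%=====================================================================
\section{Lower Bounds}\label{sec:lower}

In this section we show that $t_*$ cannot be lowered. We allow methods far more powerful than those in Section~\ref{sec:alg}.

\begin{definition}\label{def:query}
A \emph{query of size $m$} is a closed proper convex function $\psi$ whose domain consists of $m$-sparse vectors. Its answer is the minimizer $x$ of $f+\psi$, together with $f(x)$ and all derivatives of $f$ at $x$, of every order and with respect to all $n$ variables. A method chooses each query, and finally an output $\hat x\in\R^n$, as a function of a random seed and the previous answers.
\end{definition}

When $\psi$ is the indicator of a point, the query is an ordinary evaluation. Other choices give exact line searches and exact minimization of $F$ over a working set or an orthant face. The definition therefore covers FaRSA, orthant-based, proximal-Newton, coordinate-descent, and working-set methods, for as long as their trial points are $m$-sparse. Memory and computation between queries are unrestricted.

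We hide the solution by modifying a fixed function only in a region that sparse queries are unlikely to reach. Fix $a\in(0,1)$, $b>0$, and $\gamma\in[-1,1]$ with
\begin{equation}\label{abg}
a(1-\gamma)\le1\quad\text{and}\quad|\gamma|\le ab .
\end{equation}
Let $\bar w$ denote the projection of $w$ onto $[-b,b]^n$. The Huber function $H(w):=\frac12\|\bar w\|^2+b\|w-\bar w\|_1$ is convex, with $1$-Lipschitz gradient $\nabla H(w)=\bar w$. For $\|u\|_\infty\le1$, define
\[
B_u(w):=\frac{a(1-a)}2\|\bar w\|^2+\frac{\gamma(1-\gamma)}2\|u\|^2\quad\text{and}\quad M_u(w):=B_u(w)-|\bar w^Tu| .
\]
The next lemma prescribes a value and a gradient at $u$ in a way that cannot be detected at points where $M_u$ is positive with a margin.

\begin{lemma}\label{lem:plant}
For every $\xi>0$, there are convex $C^\infty$ functions $g_\circ$ and $\{g_u:\|u\|_\infty\le1\}$, all with $1$-Lipschitz gradients, such that:
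\begin{romannum}
\item $g_\circ$ is even and $g_\circ\ge aH$;
\item $g_u(u)=\frac\gamma2\|u\|^2$ and $\nabla g_u(u)=\gamma u$; and
\item $g_u=g_\circ$ in a neighborhood of every $w$ with $M_u(w)\ge\xi$.
\end{romannum}
\end{lemma}
\begin{proof}
The vectors $\bar w$ and $u$ are bounded, and $w\mapsto\bar w$ is nonexpansive. Hence there is a $\rho>0$, independent of $u$, such that $M_u$ varies by at most $\xi/2$ over any distance of at most $2\rho$, and such that $\rho\|\gamma u-a\bar w\|\le\xi/2$ for all $w$. Consider two families of (point, value, gradient) triples:
\begin{align*}
&\big(w,\ aH(w),\ a\bar w\big)&&\text{for all $w$ with }M_u(w)\ge\xi/2,\\
&\big(u+e,\ \tfrac\gamma2\|u\|^2+\gamma u^Te,\ \gamma u\big)&&\text{for all $e$ with }\|e\|\le\rho .
\end{align*}
We verify condition \eqref{interp} of Lemma~\ref{lem:interp} in the appendix. It holds within each family, because each is sampled from a convex function with a $1$-Lipschitz gradient \cite[Theorem~2.1.5]{Nes}. For mixed pairs, let $o:=w-\bar w$, so that $\bar w^To=b\|o\|_1$. If $i$ is in the second family and $j$ is in the first, then the left-hand side of \eqref{interp} is
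\[
B_u(w)-a(1-\gamma)\bar w^Tu+(\gamma u-a\bar w)^Te\ge M_u(w)-\xi/2\ge0 .
\]
In the opposite order, it is
\[
B_u(w)-\gamma(1-a)\bar w^Tu+ab\|o\|_1-\gamma u^To\ge M_u(w)\ge0 .
\]
Both estimates use \eqref{abg}. Thus some convex $g$ with a $1$-Lipschitz gradient interpolates both families.

Let $g_u$ and $g_\circ$ be the convolutions of $g$ and of $aH$, respectively, with a fixed even $C^\infty$ probability density supported in the ball of radius $\rho$. Convolution preserves convexity and the Lipschitz bound. Property (i) follows from symmetry and Jensen's inequality. Property (ii) holds because $g$ is affine within distance $\rho$ of $u$. Property (iii) holds because $g=aH$ within distance $2\rho$ of any $w$ with $M_u(w)\ge\xi$.
\end{proof}

The hidden support will be a uniformly random set $\Sc\subseteq\{1,\dots,n\}$ with $s$ elements. For any fixed $v$ with $\|v\|_\infty\le b$, Hoeffding's inequality for sampling without replacement \cite{Hoe} states that
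\begin{equation}\label{hoeffding}
\Pr\Big(\Big|v^T\one_\Sc-\frac sn\,v^T\one\Big|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2sb^2}\Big).
\end{equation}
We also need the following observation.

\begin{lemma}\label{lem:same}
Fix the seed of a method, and let $x_1,\dots,x_K$ be the points returned by its queries on a strongly convex $C^\infty$ function $f_\circ$. If another such function $f$ agrees with $f_\circ$ near each $x_k$, then the method has the same queries, answers, and output on $f$.
\end{lemma}
\begin{proof}
If the first $k-1$ answers agree, then so does the $k$th query $\psi$. The point $x_k$ is a local minimizer of $f+\psi$, hence its unique minimizer, and all derivatives agree there.
\end{proof}

The function $f_\circ$ used below does not have a sparse solution. If a method is undefined on some of its answers, we extend the method by arbitrary queries of size $m$. We now prove the second half of our main result.

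\begin{theorem}\label{thm:lower}
Let $\lambda\ge0$, $\sigma\in(0,1)$, $s\le m\le(1-\sigma)t_*s$, and $n=\lceil(\kappa+1)^2s/(8\kappa)\rceil$. There is a distribution on $C^\infty$ functions satisfying Assumption~\ref{ass} such that, for every method making at most $K$ queries of size $m$,
\[
\Pr\Big(\|\hat x-x_*\|^2\le\tfrac18\big(1-1/t_*\big)\|x_*\|^2\Big)\le2(K+1)\,e^{-\sigma^2s/800}.
\]
\end{theorem}
\begin{proof}
By scaling, we take $\mu=1$. We may assume that $s\ge500/\sigma^2$, since otherwise the bound exceeds one. The hypotheses imply that $1-1/t_*\ge\sigma$, so $\kappa>3+2\sqrt2$ and $\theta_*<1$. Let
\[
\ell_*:=\frac{1+\theta_*}{2\theta_*}=\frac{(\kappa+1)^2}{8\kappa},\qquad\ell:=\frac ns,\qquad q:=\frac sn .
\]
Then $\ell_*\le\ell\le\ell_*+1/s$ and $\ell_*/2<t_*<\ell_*$.

We choose $a=\frac12$, $b=q$, and $\gamma=-1/(\kappa-1)$. Since $\kappa>5$, we have $\ell\le(\kappa+3)/8+1\le(\kappa-1)/2$, so \eqref{abg} holds. Apply Lemma~\ref{lem:plant} with $\xi=0.01\,\sigma qs$. With $u:=\one_\Sc-q\one$ and $w:=x-q\one$, define
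\[
f_\Sc(x):=\tfrac12\|w\|^2+(\kappa-1)g_u(w)-\lambda\one^Tx,
\]
and define $f_\circ$ in the same way from $g_\circ$. Both functions are $1$-strongly convex with $\kappa$-Lipschitz gradients. We have $\nabla f_\Sc(\one_\Sc)=-\lambda\one$, so by \eqref{opt} the solution of \eqref{prob} for $f_\Sc$ is $x_*=\one_\Sc$.

Let $x$ be a fixed $m$-sparse point. At least $n-m$ components of $w$ equal $-q$, so $\|\bar w\|^2\ge(n-m)q^2$. Also, $\|u\|^2=s(1-q)=q^2s\,\ell(\ell-1)$. Therefore
\begin{align*}
8B_u(w)=\|\bar w\|^2-\theta_*\|u\|^2&\ge q^2s\big((1+\theta_*)\ell-\theta_*\ell^2-m/s\big)\\
&=q^2s\big(t_*-\theta_*(\ell-\ell_*)^2-m/s\big)\ge q^2s\big(\sigma t_*-s^{-2}\big).
\end{align*}
Since $s\ge500/\sigma^2$, we have $\sigma t_*-s^{-2}\ge0.99\,\sigma t_*$ and $qt_*\ge0.49$. Hence $B_u(w)\ge0.06\,\sigma qs$. By \eqref{hoeffding}, $|\bar w^Tu|\le0.05\,\sigma qs$ except with probability at most $2e^{-\sigma^2s/800}$. When this inequality holds, $M_u(w)\ge\xi$, and so $f_\Sc=f_\circ$ near $x$.

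Now fix the seed and run the method on $f_\circ$. The returned points are $m$-sparse and do not depend on $\Sc$, and neither does the output $\hat x_\circ$. By a union bound and Lemma~\ref{lem:same}, the output on $f_\Sc$ equals $\hat x_\circ$ except with probability at most $2Ke^{-\sigma^2s/800}$.

It remains to show that $\hat x_\circ$ is unlikely to be accurate. Let $\mathcal W:=\supp(T_s(\hat x_\circ))$. If $\|\hat x_\circ-\one_\Sc\|^2\le\frac18(1-1/t_*)s$, then \eqref{trunc} gives $|\Sc\setminus\mathcal W|\le\frac12(1-1/t_*)s$. The mean of $|\Sc\setminus\mathcal W|$ is at least $(1-q)s\ge(1-1/t_*)s$, so this is a deviation of at least $\sigma s/2$. By \eqref{hoeffding} with $v=\one_{\mathcal W^c}$, it has probability at most $2e^{-\sigma^2s/8}$. Adding the two probabilities and averaging over the seed completes the proof.
\end{proof}

For example, if $\kappa=100$, then $t_*\approx6.64$. A method of size $7s$ solves every instance with a number of gradient evaluations that does not depend on $n$ or $s$. Every method of size $6s$ needs a number of queries that is exponential in $s$.

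%=====================================================================
\section{Extensions}

The function $V$ and Lemma~\ref{lem:plant} also determine the thresholds for two related problems.

\subsection{Sparsity constraints}

We now drop the assumption that the minimizer is sparse. Let $f_s$ be the minimum of $f$ over all $s$-sparse vectors, and let $D:=f(0)-\min f$. As in \cite{AS21,LB,SSZ}, the task is to find an $m$-sparse $\hat x$ with $f(\hat x)\le f_s+\epsilon D$, where $\epsilon\in(0,1)$. Only the output must be sparse, so queries may have size $n$.

\begin{theorem}\label{thm:constrained}
For $\mu$-strongly convex functions with $L$-Lipschitz gradients, and for $\sigma\in(0,1)$, the following hold.
\begin{romannum}
\item If $m\ge\kappa s$, then $O(\sqrt{\kappa/\epsilon})$ gradient evaluations suffice. If $m\ge(1+\sigma)\kappa s$, then $O(\sqrt{\kappa/\sigma}\log(2/\epsilon))$ suffice.
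\item Let $m\le(1-\sigma)\kappa s$, $n=\lceil96\kappa s/\sigma^2\rceil$, and $\epsilon=\sigma^3/(200\kappa)$. There is a distribution on $C^\infty$ instances for which every method making at most $K$ queries succeeds with probability at most $2(K+1)e^{-\sigma^2s/8192}$.
\end{romannum}
\end{theorem}
\begin{proof}
For part (i), let $\nu:=Ls/m\le\mu$ and $\Phi:=f+\frac\nu2V$, so that $\min f\le\min\Phi\le f_s$. We claim that
\begin{equation}\label{round}
f\big(T_m(w-\nabla f(w)/L)\big)\le\Phi(w)\quad\text{for all }w .
\end{equation}
Let $\pi$ attain the minimum in \eqref{V}, and set $\pi_i':=\min\{1,m\pi_i/s\}$. Then $\sum_i\pi'_i\le m$, so $\pi'$ is a convex combination of $m$-sparse $0/1$ vectors. Thus there is a random set of at most $m$ indices that contains $i$ with probability $\pi_i'$. Let $X$ have components $[w]_i/\pi_i'$ on this set and zeros elsewhere. Then $\mathbb EX=w$. Since $1/\pi_i'-1\le\frac sm(1/\pi_i-1)$, we also have $\mathbb E\|X-w\|^2\le\frac smV(w)$. The point in \eqref{round} minimizes the upper bound $f(w)+\nabla f(w)^T(x-w)+\frac L2\|x-w\|^2$ over all $m$-sparse $x$. The mean of this bound at $x=X$ is at most $\Phi(w)$, which proves the claim.

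It therefore suffices to minimize $\Phi$ to accuracy $\epsilon D$. This function is the sum of the smooth convex function $f-\frac\nu2\|\cdot\|^2$ and the convex function $\frac\nu2(V+\|\cdot\|^2)$. Started at $0$, FISTA has error at most $2L\|w_*\|^2/(k+1)^2$ after $k$ iterations, where $w_*$ minimizes $\Phi$ \cite{BT}. Since $f(w_*)\le f(0)$, we have $\|w_*\|^2\le8D/\mu$, which gives the first bound. If $m\ge(1+\sigma)\kappa s$, then $\Phi$ is strongly convex with modulus $\mu-\nu\ge\sigma\mu/2$. Restarting FISTA every $O(\sqrt{\kappa/\sigma})$ iterations then halves the error, which is initially at most $D$.

For part (ii), take $\mu=1$ and $\zeta:=\sigma/4$. Apply Lemma~\ref{lem:plant} with $a=1-\zeta$, $b=2/\kappa$, $\gamma=\zeta/\kappa$, and $\xi=\zeta s/(8\kappa)$; these satisfy \eqref{abg}. With $u:=\one_\Sc$, define
\[
f_\Sc(x):=\tfrac12\|x\|^2+(\kappa-1)g_u(x)-\one^Tx,
\]
and define $f_\circ$ in the same way from $g_\circ$. For any fixed $x$, we have $B_u(x)\ge\frac{3\zeta}8\|\bar x\|^2+3\xi$ and
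\[
\frac sn|\bar x^T\one|\le\frac s{\sqrt n}\|\bar x\|\le\frac{3\zeta}8\|\bar x\|^2+\frac{2s^2}{3\zeta n}\le\frac{3\zeta}8\|\bar x\|^2+\xi .
\]
By \eqref{hoeffding} with $y=\xi$, it follows that $M_u(x)\ge\xi$ except with probability at most $2e^{-\sigma^2s/8192}$. We apply this to the returned points and the output of the run on $f_\circ$. By Lemma~\ref{lem:same}, except with the probability stated in (ii), the run on $f_\Sc$ has the same output $\hat x$, and $f_\Sc(\hat x)=f_\circ(\hat x)$.

Since $g_\circ\ge aH$, we have $f_\circ(x)\ge\sum_i\chi([x]_i)$, where $\chi(t):=\frac12t^2+(\kappa-1)aH(t)-t$. On $[-b,b]$, this convex function equals $\frac{\kappa'}2t^2-t$ with $\kapp'a{}$\hspace{-0pt}$\kappa':=1+(\kappa-1)a\ge a\kappa$. Because $1/\kappa'<b$, its minimum is $-1/(2\kappa')$. For an $m$-sparse $\hat x$ we therefore have
\[
f_\circ(\hat x)\ge-\frac m{2a\kappa}\ge-\frac s2\cdot\frac{1-4\zeta}{1-\zeta}\ge-\frac s2(1-3\zeta),\qquad\text{while}\qquad f_\Sc(\one_\Sc)\le-\frac s2(1-\zeta).
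\]
The error is thus at least $\sigma s/4$. Finally, $M_u(0)\ge\xi$ and $g_\circ$ is even, so $\nabla f_\Sc(0)=-\one$. Hence $D\le n/2\le97\kappa s/(2\sigma^2)$, and $\epsilon D<\sigma s/4$.
\end{proof}

\subsection{Low-rank matrices}

Consider the matrix versions of our problems. The space is $\R^{n\times n}$ with the Frobenius inner product, the nuclear norm replaces $\|\cdot\|_1$, and ``of rank at most $m$'' replaces ``$m$-sparse.'' The maps $T_m$ and $V$, and soft thresholding, act on singular values.

\begin{theorem}\label{thm:rank}
Theorems~\ref{thm:basic}, \ref{thm:lower}, and~\ref{thm:constrained} hold for matrices, with the same constants.
\end{theorem}
\begin{proof}
The function $V+\|\cdot\|^2$ is the square of a symmetric gauge function of the singular values, so it is convex by von Neumann's theorem. By the Eckart--Young theorem, $T_m$ gives a nearest matrix of rank at most $m$. Lemma~\ref{lem:tail} and the random selection in the proof of \eqref{round} are applied to the singular values. The proofs of Theorems~\ref{thm:basic} and~\ref{thm:constrained}(i) are otherwise unchanged.

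In Lemma~\ref{lem:plant}, we read $\|\cdot\|_\infty$ as the spectral norm and obtain $\bar w$ by capping the singular values of $w$ at $b$. The relations $\nabla H(w)=\bar w$, $\langle\bar w,o\rangle=b\|o\|_1$, and $|\langle u,o\rangle|\le\|o\|_1$ still hold, so the lemma does too. In the lower bounds, we replace $\one$ by the identity $I$ and $\one_\Sc$ by the corresponding diagonal matrix. This matrix is the solution in Theorem~\ref{thm:lower} because $I$ is a subgradient of the nuclear norm at it. We apply \eqref{hoeffding} to the diagonal of $\bar w$, whose entries lie in $[-b,b]$.

Three further steps refer to components. First, if $x$ has rank at most $m$, then $x-qI$ acts as $-qI$ on the null space of $x$. It thus has at least $n-m$ singular values that are at least $q$, which gives $\|\bar w\|^2\ge(n-m)q^2$. Second, the last paragraph of the proof of Theorem~\ref{thm:lower} is applied to the diagonal of $\hat x_\circ$. Third, in Theorem~\ref{thm:constrained}(ii), the trace of $x$ is at most its nuclear norm, so $f_\circ(x)$ is at least the sum of $\chi$ over the singular values of $x$.
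\end{proof}

The lower bound applies to every method that accesses $f$ only at products $UV^T$ whose factors have $m$ columns. For comparison, in the positive semidefinite case the factored problem is guaranteed to have no spurious local minimizers when $m>\frac14(\kappa-1)^2s$, and that bound is sharp \cite{Zha}. Thus the rank that some efficient method needs is linear in $\kappa$, while the rank needed for that guarantee is quadratic.

%=====================================================================
\section{Conclusions}

For smooth strongly convex functions, the smallest reduced space that allows efficient solution of \eqref{prob} has dimension $t_*s$, to within any fixed relative margin. At this size, the complexity falls from exponential in $s$ directly to the optimal first-order rate. No rule for predicting the support, and no improvement of the subspace solver, can lower the threshold.

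Our upper bounds use known global constants $\mu$ and $L$, whereas the results in \cite{AS21,JTK,LB} need only restricted ones. Our lower bounds concern black-box access and do not apply to quadratic $f$, whose gradient at a dense point can be assembled from gradients at sparse points. We have not tried to optimize the constants in Algorithm~\ref{alg:halve} or its dependence on $\sigma$. The complexity at $m=t_*s$ itself, and acceleration near the threshold for matrices, remain open.

%=====================================================================
%=====================================================================
\appendix
\section{Smooth Convex Interpolation}

The proof of Lemma~\ref{lem:plant} uses the following known result, which is proved in \cite{THG} for finite families. We include the short argument because our families are infinite.

\begin{lemma}\label{lem:interp}
Let $\{(w_i,g_i,y_i)\}$ be a nonempty family in $\R^n\times\R\times\R^n$ such that
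\begin{equation}\label{interp}
g_i-g_j-y_j^T(w_i-w_j)-\tfrac12\|y_i-y_j\|^2\ge0\quad\text{for all }i\text{ and }j .
\end{equation}
Then there is a convex function $g$ with a $1$-Lipschitz gradient such that $g(w_i)=g_i$ and $\nabla g(w_i)=y_i$ for all $i$.
\end{lemma}
\begin{proof}
The function $\Psi(y):=\sup_i\{w_i^Ty-g_i+\frac12\|y-y_i\|^2\}$ is closed and $1$-strongly convex. By \eqref{interp}, the supremum at $y=y_j$ is attained by $i=j$. Hence $\Psi$ is proper, $\Psi(y_j)=w_j^Ty_j-g_j$, and $w_j\in\partial\Psi(y_j)$. The Fenchel conjugate $g:=\Psi^*$ is therefore convex with a $1$-Lipschitz gradient, and it satisfies $g(w_j)=g_j$ and $\nabla g(w_j)=y_j$.
\end{proof}

\end{document}
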